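# ZERO-SUM GAMES FOR MULTI-PARAMETER PROCESSES WITH MANY ARMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two players alternately select one of $d$ finite Markov reward processes (arms), with player-dependent rewards and discount rate $\beta$. Suppose that passing is allowed, or more generally that one arm gives only a bounded advantage to either mover. Suppose also that every arm reaches a fixed state in a mean time which is sufficiently short compared with $1/(1-\beta)$. We prove that the normalized optimal value is then, within a prescribed error, a universal function of a sum of one-arm index vectors. The dimension of these vectors does not depend on the arms, on $d$ or on $\beta$. Under these conditions we obtain a polynomial-time approximation scheme and the existence of the many-arm limit.

## 1. Introduction

This paper concerns the zero-sum bandit game which Yoshida [13] formulated by means of the multi-parameter processes of Mandelbaum [8]. Yoshida characterized its optimal value by Bellman's equation on the product of the $d$ state spaces, whose size is exponential in $d$. For one player, Gittins [6] and Whittle [12] reduced this equation to problems for single arms. Many-arm limits for one player were studied by Weber-Weiss [11] and Zhang-Frazier [14].

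For two players, Milnor [9] and Hanner [7] estimated the values of sums of deterministic games, and Brown-Brown [4] solved sums of deterministic stacks with common rewards. Those games are undiscounted, so their components do not compete for time. Brânzei-Peres [3] studied discounted competition with one risky arm and one safe arm. Our purpose is to obtain a reduction to single arms for the discounted game with any number of arms and different rewards for the two players.

The game is as follows. Players A and B select arms in turn. The selected arm $i$ pays $f^i$ if A selects it and $g^i$ if B does, and then moves according to a transition matrix $P^i$. The other arms stay where they are. Player A maximizes, and B minimizes, the expected discounted difference of their rewards. Rewards lie in $[-1,1]$, and we multiply the value by $1-\beta$, so that it also lies in $[-1,1]$. We use two conditions, with an integer $R\ge1$ and a number $\tau\ge 1$.

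**(A)** For at least one arm, $\big|\sum_{t\ge0}(-\beta P^i)^t(f^i+g^i)/2\big|<R$ at every state.

**(B)** Every arm has a state which is reached from each of its states in mean time at most $\tau$.

Condition (A) holds with $R=1$ if the players may pass, that is, if one arm has zero rewards. It holds with $R$ independent of $\beta$ if some $P^i$ does not have the eigenvalue $-1$. Condition (B) covers ergodic arms, and also projects which are exhausted after $\tau$ selections on average. When there are many such projects, the whole value may come from transient states.

Our main result is Theorem 2. For every $\varepsilon$ and $R$ there is a single function $\Phi$ of finitely many variables such that, under (A) and (B) with $\tau(1-\beta)$ small enough,
$$\Big|\ \text{value at }(x^1,\dots,x^d)-\Phi\big(\Psi^1(x^1)+\dots+\Psi^d(x^d)\big)\Big|\le\varepsilon .$$
The vector $\Psi^i$ is computed from arm $i$ alone, in polynomial time. An approximation scheme and a many-arm limit theorem follow. The constants grow extremely fast as $\varepsilon\to0$, and the scheme computes values, not strategies. We leave open whether a scheme exists without (B).

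The main step is Theorem 1, which needs only (A). It replaces the game by one in which the turn changes hands a bounded number of times. The players pay tolls which account for the opponent's lost opportunities to reply.

We borrow several ideas. Taxing moves goes back to Hanner [7] and Berlekamp [2]. Lemma 2 adapts Whittle's retirement formula [12] to a negative discount factor, and Lemma 1 (iii) follows Varaiya-Walrand-Buyukkoc [10]. The comparison of short and long turns resembles Armstrong-Smart [1]. Additive summaries of bounded dimension appear in one-player approximation schemes such as Fu-Li-Xu [5].

Section 2.1 fixes the notation and Section 2.2 constructs the tolls. Sections 2.3 and 2.4 define the game with long turns and compare it with the original game. Sections 3.1 and 3.2 construct the indices by a backward iteration. Section 3.3 proves the main theorem and its corollaries.

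## 2. The Zero-sum Game and the Block Game

### 2.1. Arms and optimal values

For $i=1,\dots,d$, arm $i$ has a finite state space $E^i$, a transition matrix $P^i$ and rewards $f^i,g^i:E^i\to[-1,1]$. The arms are independent. A *position* is a point $x\in E=\prod_iE^i$. We regard functions on $E^i$ as functions on $E$ and let $P^i$ act on the $i$-th coordinate, so the $P^i$ commute. The supremum norm is $\|\cdot\|$ and the Euclidean norm is $|\cdot|$. Put
$$\delta=1-\beta,\qquad h^i=(f^i+g^i)/2,\qquad k^i=(f^i-g^i)/2 .$$
A selection of arm $i$ gives A the *payment* $\delta(k^i+h^i)$ if A makes it, and $\delta(k^i-h^i)$ if B makes it. The payment at time $t$ has weight $\beta^t$. (In [13] rewards are evaluated after the transition. Replacing $f^i,g^i$ by $P^if^i,P^ig^i$ gives our convention.)

By [13, Theorems 1 and 2], the equations
$$u_F=\max_i\,(\delta f^i+\beta P^iu_S),\qquad u_S=\min_i\,(-\delta g^i+\beta P^iu_F) \tag{2.1}$$
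have a unique solution. It gives the optimal value $u_F$ when A moves first and $u_S$ when B moves first. Each player can secure this value against every strategy of the other. Exchanging the players changes the sign of $k^i$ and leaves $h^i$ unchanged.

### 2.2. One-arm games and tolls

Fix an arm and omit its superscript. For real $\theta$, the contraction principle gives a unique solution of
$$w_\theta=\max\{\theta,\ h-\beta Pw_\theta\}. \tag{2.2}$$
This is the value of a one-arm game in which the player to move may end the game and receive $\theta$. Define the *toll*
$$c_\theta=w_\theta+\beta Pw_\theta-h=(\theta+\beta Pw_\theta-h)^+ .$$

**LEMMA 1.** *The following hold.*

(i) *The function $w_\theta$ is $1$-Lipschitz in $\theta$. The toll $c_\theta$ is nondecreasing and $2$-Lipschitz in $\theta$, and $0\le c_\theta\le3$ for $\theta\le1$.*

(ii) *Each state $x$ has a threshold $\nu(x)<1$ such that $w_\theta(x)=\theta$ exactly when $\theta\ge\nu(x)$, and $c_\theta(x)=0$ exactly when $\theta\le\nu(x)$. The arm in* (A) *has $\nu>-R$ at every state.*

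(iii) *For rational data, $w_\theta$ can be computed in polynomial time.*

(iv) *For a fixed arm and a fixed $\theta\le1$, $c_\theta$ converges as $\beta\uparrow1$.*

PROOF. From (2.2), $\|w_\theta-w_{\theta'}\|\le\max\{|\theta-\theta'|,\beta\|w_\theta-w_{\theta'}\|\}$, so $w_\theta$ is $1$-Lipschitz. Hence $\theta+\beta Pw_\theta(x)-h(x)$ has slopes in $[\delta,2]$. Let $\nu(x)$ be its unique zero. Since $w_1\equiv1$, we have $c_1=1+\beta-h\in(0,3]$. For the arm in (A), the function $(I+\beta P)^{-1}h$ exceeds $-R$ and therefore equals $w_{-R}$. This proves (i) and (ii).

For a set $H$ of states, let $w^H_\theta$ solve $w=h-\beta P w$ on $H$ and $w=\theta$ off $H$. It is affine and $1$-Lipschitz in $\theta$. It equals $w_\theta$ whenever $\nu\ge\theta$ on $H$ and $\nu\le\theta$ off $H$.

Suppose that $H$ consists of the states with the largest thresholds. The next threshold is then the largest zero of the increasing affine functions $\theta+\beta Pw^H_\theta(x)-h(x)$, $x\notin H$, and it belongs to the states having that zero. Starting from $H=\emptyset$, we obtain (iii) in at most $|E^i|$ steps.

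Finally, $w^H_\theta$ is rational in $\beta$. Whether it solves (2.2) depends on the signs of finitely many rational functions, and these signs are constant for $\beta$ near $1$. Thus $c_\theta$ is a bounded rational function there, which gives (iv). □

A dot will denote the derivative in the parameter, which exists almost everywhere. For $\theta\le1$ put
$$D_\theta(x)=1-\int_\theta^1\prod_{i=1}^d\dot w^i_\lambda(x^i)\,d\lambda .$$
Then $D_\theta$ is $1$-Lipschitz in $\theta$, and $\|D_\theta\|\le R+2$ for $-R\le\theta\le1$. These bounds do not depend on $d$.

**LEMMA 2.** *For every $i$ and every $\theta\le1$,*
$$D_\theta+\beta P^iD_\theta-h^i\ge c^i_\theta . \tag{2.3}$$
*Equality holds at $x$ if $\nu^l(x^l)\le\max\{\theta,\nu^i(x^i)\}$ for all $l\ne i$.*

PROOF. We have $\dot c^i_\lambda=\dot w^i_\lambda+\beta P^i\dot w^i_\lambda$ and $c^i_1=1+\beta-h^i$. The left side of (2.3) therefore equals
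$$c^i_\theta+\int_\theta^1\dot c^i_\lambda\Big(1-\prod_{l\ne i}\dot w^l_\lambda\Big)d\lambda .$$
Both factors of the integrand are nonnegative. The first vanishes for $\lambda<\nu^i(x^i)$, and the second for $\lambda>\max_{l\ne i}\nu^l(x^l)$. □

### 2.3. The block game

Fix a positive integer $J$. For the *levels* $j=0,\dots,J$ put
$$\gamma=\frac{R+1}{J},\qquad\theta_j=-R+j\gamma,\qquad c^i_j=c^i_{\theta_j},\qquad n_j=2^{J-j}.$$
In a *block*, one player plays alone with a stock of tokens. As long as a token remains, he may discard one, or move an arm $i$ at a level $j$ of his choice. Such a move costs him $n_j$ tokens (all that remain, if fewer). It gives A the amount $\delta k^i$, and the mover pays the toll $\delta c^i_j$ to his opponent. A low level thus means a small toll and many tokens.

Write $T^i\phi=\delta k^i+\beta P^i\phi$. The operators of a block with $a$ tokens are $A_a\phi=B_a\phi=\phi$ for $a\le0$, and, for $a\ge1$,
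$$A_a\phi=\max\Big\{A_{a-1}\phi,\ \max_{i,j}\big(T^iA_{a-n_j}\phi-\delta c^i_j\big)\Big\}, \tag{2.4}$$
$$B_a\phi=\min\Big\{B_{a-1}\phi,\ \min_{i,j}\big(T^iB_{a-n_j}\phi+\delta c^i_j\big)\Big\}. \tag{2.5}$$
These operators are monotone and nonexpansive, and they preserve $\{\|\phi\|\le1\}$. Moreover $A_a\phi$ increases and $B_a\phi$ decreases with $a$. The *block game* with $K$ rounds and $m$ tokens per block has the value
$$W=(A_mB_m)^K0 .$$

The next lemma allows a move of B to be made ahead of a block of A.

**LEMMA 3.** *Fix an arm $l$, a level $j$ and a constant $e\ge0$. If $\phi\le\phi'$ and $\phi\le T^l\phi'+\delta c^l_j+e$, then for every $a\ge0$,*
$$A_a\phi\le A_a\phi',\qquad A_a\phi\le T^lA_a\phi'+\delta c^l_j+e+2a\delta^2 .$$

PROOF. The first inequality is monotonicity. For the second we use induction on $a$ and bound each option in (2.4). For a discard, use the induction hypothesis and $A_{a-1}\phi'\le A_a\phi'$. A move of arm $l$ is worth at most $T^lA_a\phi'$, which suffices because tolls are nonnegative.

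For a move of an arm $i\ne l$ at level $j'$, put $\chi=A_{a-n_{j'}}\phi'$. By the induction hypothesis, this move is worth at most
$$T^i(T^l\chi+\delta c^l_j)-\delta c^i_{j'}+e+2(a-1)\delta^2 .$$
Since the arms are different,
$$T^i(T^l\chi+\delta c^l_j)-\delta c^i_{j'}=T^l(T^i\chi-\delta c^i_{j'})+\delta c^l_j+\delta^2(k^i-k^l-c^l_j-c^i_{j'}).$$
The last term is at most $2\delta^2$, and $T^i\chi-\delta c^i_{j'}\le A_a\phi'$. □

### 2.4. Comparison of the two games

**THEOREM 1.** *Assume* (A), *and let $m\ge(J+1)2^J$ and $K\ge1$. Then for $u=u_F$ and for $u=u_S$,*
$$\|u-W\|\le 6\gamma+5m\delta+(3K+2R+4)\delta+2\beta^{\lfloor Km/2^J\rfloor}. \tag{2.6}$$

PROOF. Put $t^*=\lfloor Km/2^J\rfloor$. We construct a strategy of A in the original game for the times $t<t^*$. Afterwards he plays arbitrarily.

*Step 1: the strategy.* Player A keeps two counters $a$ and $b$, initially zero, which record the tokens spent by A and by B. To *add $n$ tokens* to a counter means to increase it by $n$, but not beyond the next larger multiple of $m$. The tokens left in round $q$ are
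$$a_q=\min\{m,(qm-a)^+\},\qquad b_q=\min\{m,(qm-b)^+\}.$$
Put
$$\phi_{a,b}=A_{a_1}B_{b_1}\cdots A_{a_K}B_{b_K}0,\qquad Y=b-a,\qquad j(Y)=\min\{J,\lfloor Y/2^J\rfloor\}.$$
Thus $\phi_{0,0}=W$. We call $j=j(Y)$ the *current level*. Whenever B moves, $n_j$ tokens are added to $b$. On his own turn A acts as follows.

1. If some arm has threshold greater than $\theta_j$, he moves an arm with the largest threshold and adds $n_j$ tokens to $b$.
2. Otherwise $j\ge1$, by (A) and Lemma 1. Hence $b>a$, and the first operator in $\phi_{a,b}$ which has tokens left is one of A's. He takes an option attaining the maximum in (2.4) for this operator at the present position. If it is a discard, he adds one token to $a$ and begins again at rule 1. If it is a move of arm $i$ at level $j'$, he moves arm $i$ and adds $n_{j'}$ tokens to $a$.

Before time $t^*$ we have $b<Km$. Since $Y$ decreases only when $Y\ge2^J$, it stays nonnegative and each turn ends.

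Below level $J$, an addition to $b$ leaves $Y<(J+1)2^J$. At level $J$ rule 1 does not apply, a move of B increases $Y$ by one, and rule 2 decreases $Y$ by at least one. By induction, $Y<(J+1)2^J$ after each turn of A, and $Y\le(J+1)2^J\le m$ always.

*Step 2: a potential.* Define
$$Z(Y)=\gamma j(Y)+\sum_{0\le y<Y}\frac{2\gamma}{n_{j(y)}}\ \ge0,\qquad F=\phi_{a,b}(x)+\sigma\delta D_{\theta_{j(Y)}}(x)-\delta Z(Y),$$
where $\sigma=1$ if A is to move and $\sigma=-1$ otherwise. A change of the current level by one changes $D$ by at most $\gamma$. When the level falls, this is covered by the fall of the term $\gamma j(Y)$ in $Z$. In particular, a discard does not decrease $F$.

Let primes denote the quantities after a move. We claim that
$$F\le\text{payment}+\beta\,\mathbf E F'+6\gamma\delta+4m\delta^2 \tag{2.7}$$
at every move, except that on at most $K$ moves we must add $3\delta$ on the right. Here $\mathbf E$ is the expectation over the transition of the moved arm. Write $D=D_{\theta_j}$ for the current level $j$.

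Consider first a move of arm $l$ made by B or under rule 1. Then
$$\sigma h^l\ge\sigma(D+\beta P^lD)+c^l_j . \tag{2.8}$$
For B this is (2.3). Under rule 1, equality holds in (2.3) and $c^l_j=0$.

Let $q$ be the first round with $b_q>0$. By (2.5), the functions $B_{b_q}\chi$ and $B_{b_q-n_j}\chi$ satisfy the hypotheses of Lemma 3 with $e=0$, for every $\chi$. The blocks of A in front of this block contain $qm-a\le m+Y\le2m$ tokens. Applying Lemma 3 to each of them gives
$$\phi_{a,b}\le T^l\phi_{a,b'}+\delta c^l_j+4m\delta^2 .$$
Together with (2.8), this yields
$$\phi_{a,b}+\sigma\delta D\le\text{payment}+\beta P^l(\phi_{a,b'}-\sigma\delta D)+4m\delta^2 .$$
The level rises by at most one, so $D$ changes by at most $\gamma$. The sum in $Z$ gains at most $n_j$ terms, each at most $4\gamma/n_j$. Hence $\beta Z'\le Z'\le Z+5\gamma$, and (2.7) follows.

Consider next a move of arm $i$ at level $j'$ under rule 2. All thresholds are at most $\theta_j$, so equality holds in (2.3). The choice of the move gives $\phi_{a,b}=T^i\phi_{a',b}-\delta c^i_{j'}$ at the present position. Therefore
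$$\phi_{a,b}+\delta D=\text{payment}+\beta P^i(\phi_{a',b}-\delta D)+\delta(c^i_j-c^i_{j'}).$$
By Lemma 1,
$$c^i_j-c^i_{j'}\le2\gamma(j-j')^+\le\gamma2^{j-j'}=\gamma n_{j'}/n_j .$$
If $a'=a+n_{j'}$, the sum in $Z$ loses $n_{j'}$ terms of level at least $j-1$. Each is at least $\gamma/n_j$, so together they cover this difference of tolls. Otherwise $a'$ is a multiple of $m$. That happens at most $K$ times, and then we use $c^i_j\le3$. The claim is proved.

*Step 3: conclusion.* Initially $F\ge W-(R+2)\delta$, and always $F\le1+(R+2)\delta$. The payments from time $t^*$ on total at least $-\beta^{t^*}$. Summing (2.7) with the weights $\beta^t$, we obtain $u\ge W-e_0$, where
$$e_0=6\gamma+4m\delta+(3K+2R+4)\delta+2\beta^{t^*}.$$
Exchanging the players gives $u\le(B_mA_m)^K0+e_0$. Since $B_m\phi\le\phi$ and $\|B_m0\|\le m\delta$,
$$(B_mA_m)^K0\le(A_mB_m)^{K-1}A_m0\le W+m\delta .$$
This proves (2.6). □

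## 3. The Indices and the Optimal Values

In this section we assume (B). We show that the block operators approximately preserve functions of a sum of one-arm indices, and then apply Theorem 1.

### 3.1. Optimal stopping for one arm

Stopping times are integrable and may be randomized. For a function $r$ on an arm, let $\bar r$ be its mean under the stationary law, which is unique by (B). For real $r$ put
$$S[r](x)=\sup_\rho\mathbf E^x\sum_{t<\rho}r(X_t),$$
where $\rho=0$ is allowed.

**LEMMA 4.** *Let $r$ be a real or vector-valued function on an arm, with $|r|\le L$.*

(i) *For stopping times $\rho\le\rho'$,*
$$\Big|\mathbf E\sum_{\rho\le t<\rho'}(r(X_t)-\bar r)\Big|\le4L\tau\,\mathbf P(\rho<\rho').$$

(ii) *Let $r$ be real. If $\bar r>0$, then $S[r]\equiv\infty$. Otherwise $S=S[r]$ is the least nonnegative solution of $S\ge r+PS$, and*
$$0\le S\le4L\tau,\qquad|PS-S|\le L .$$

PROOF. Let $\zeta(x)$ be the expected sum of $r-\bar r$ before the chain, started at $x$, reaches the state in (B). Then $|\zeta|\le2L\tau$ and $r-\bar r=\zeta-P\zeta$. At the distinguished state, this identity says that $r-\bar r$ has expected sum zero over a return cycle. By optional stopping, the expectation in (i) equals $\mathbf E[\zeta(X_\rho)-\zeta(X_{\rho'})]$. This proves (i), and with it the dichotomy and the bound on $S$ in (ii).

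When finite, $S$ is the increasing limit of the finite-horizon values. Hence it is the least solution stated, and $S=\max\{0,r+PS\}$. Therefore $\min\{0,-r\}\le PS-S\le-r$. □

### 3.2. A backward iteration for the indices

Fix $J$ and a rational $\eta\in(0,1]$, and put $m=\lfloor\eta/\delta\rfloor$. In this subsection the $c^i_j$ may be any functions from $E^i$ to $[0,3]$. A *constant* does not depend on the arms, their tolls, their number, $\beta$ or $\tau$. The symbol $o(1)$ denotes a quantity which tends to zero as $\tau\delta\to0$, uniformly in all games, positions and strategies.

An *index system* consists of the following:

- constants $p\ge0$ and $L,M\ge1$;
- a function $\Phi:(-\infty,\infty]^p\to[-1,1]$, the same for all games, which is a Lipschitz function of the truncated coordinates $\min\{s_q,M\}$;
- a rule which assigns to each arm $i$, from its own data, functions $r^i_1,\dots,r^i_p$ bounded by $L$.

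Its indices are
$$\Psi^i=\delta\,\big(S[r^i_1],\dots,S[r^i_p]\big),\qquad\Psi(x)=\sum_{i=1}^d\Psi^i(x^i)\in[0,\infty]^p .$$
In an infinite coordinate of $\Psi^i$ we set $P^i\Psi^i-\Psi^i=0$.

**LEMMA 5.** *Let a strategy make $\rho\le m$ moves, selecting arm $i_t$ at the position $X_t$. Let $\psi$ be a coordinate of $\Psi$ with $s=\psi(X_0)<\infty$. Then*
$$N=\sum_{t<\rho}\big(\psi(X_{t+1})-P^{i_t}\psi(X_t)\big)\quad\text{satisfies}\quad\mathbf EN^2\le4L\tau\delta\,(s+3L).$$

PROOF. Write $\psi=\sum_i\psi^i$ and $b=4L\tau\delta$. By Lemma 4, $0\le\psi^i\le b$ and $|P^i\psi^i-\psi^i|\le L\delta$. The conditional variance of a term of $N$ is
$$\big[P^i(\psi^i)^2-(\psi^i)^2\big]+\big[(\psi^i)^2-(P^i\psi^i)^2\big],\qquad i=i_t .$$
The expected sum of the first brackets telescopes. It is at most $\mathbf E\sum_i\psi^i(X_\rho)^2\le b\,\mathbf E\psi(X_\rho)\le b(s+L)$. The sum of the second brackets is at most $2bL\delta m\le2bL$. □

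**ITERATION 1.**

(0) *Start with $p=0$, $L=M=1$ and $\Phi=0$.*

(Step for A) *Given an index system, put*
$$\xi^i(x,j)=\Big(n_j,\ 1,\ k^i(x)-c^i_j(x),\ \delta^{-1}(P^i\Psi^i-\Psi^i)(x)\Big)\in\mathbb R^{p+3}.$$
*Then $|\xi^i|\le L'=2^J+5+pL$. For $y=(y_1,y_2,y_3,y_4)$ with $y_4\in\mathbb R^p$, put*
$$G(s,y)=y_3+(1-y_2)\Phi(s+y_4),\qquad Q=\{y:\ |y|\le L',\ y_1\le\eta\}.$$
*Let the integer $\Lambda\ge1$ be a Lipschitz constant of $G(s,\cdot)$ on $|y|\le L'$ for all $s$. Put $\Lambda'=\Lambda(1+L')$ and $\alpha=\eta^2/(2\Lambda')$. Choose a finite set $\mathcal N$ of rational points of the unit ball of $\mathbb R^{p+3}$ which is $(\alpha/L')$-dense in that ball. For each $e\in\mathcal N$, append the function*
$$r^i_e(x)=\alpha\Big\lfloor\alpha^{-1}\max_j\langle e,\xi^i(x,j)\rangle\Big\rfloor-\alpha . \tag{3.1}$$
*Denote the new coordinates by $z=(z_e)_{e\in\mathcal N}$, and put*
$$\Gamma(z,y)=\max_{e\in\mathcal N}(\langle e,y\rangle-z_e)^+ .$$
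*The new function $\Phi'(s,z)$ is*
$$\max_{y\in Q}\{G(s,y)-\Lambda'\,\Gamma(z,y)\}, \tag{3.2}$$
*truncated to $[-1,1]$.*

(Step for B) *Apply the step for A with $-k^i$ and $-\Phi$ in place of $k^i$ and $\Phi$, and change the sign of the resulting $\Phi'$.*

Each step produces an index system $(\Phi',\Psi')$, with the constants $L'+1$ and $M+L'$.

**PROPOSITION 1.** *The step for A satisfies*
$$\|A_m(\Phi\circ\Psi)-\Phi'\circ\Psi'\|\le4\eta^2+o(1).$$
*The step for B satisfies the same estimate with $B_m$.*

PROOF. By symmetry it suffices to treat A. Fix a position $x$ and write $\Psi'(x)=(s,z)$. Since $\|A_m(\Phi\circ\Psi)\|\le1$, we may ignore the truncation of (3.2).

*Step 1: the payoff of a block.* The number $A_m(\Phi\circ\Psi)(x)$ is the maximum, over all possibly randomized strategies for the block, of
$$\mathbf E\Big[\sum_{t<\rho}\beta^t\delta(k^{i_t}-c^{i_t}_{j_t})(X_t)+\beta^\rho\Phi(\Psi(X_\rho))\Big]. \tag{3.3}$$
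Here $\rho\le m$. Define the *record* of the play by $\hat y=\delta\sum_{t<\rho}\xi^{i_t}(X_t,j_t)$, so that $|\hat y|\le L'$. The sum in (3.3) differs from $\hat y_3$ by at most $2\eta^2$, and $|\beta^\rho-(1-\hat y_2)|\le\eta^2$. We claim also that
$$\mathbf E\,|\Phi(\Psi(X_\rho))-\Phi(s+\hat y_4)|=o(1).$$

It is enough to compare each coordinate $q$ after truncation at $M$. An infinite coordinate stays infinite. In a finite coordinate the two arguments differ by the variable $N$ of Lemma 5. If $s_q\le2(M+L)$, then $\mathbf E|N|=o(1)$. Otherwise $(s+\hat y_4)_q\ge M+s_q/2$. The truncated coordinates then differ by at most $M$, and only on the event $|N|\ge s_q/2$. By Lemma 5 and Chebyshev's inequality, this event has probability $o(1)$.

Consequently, for every strategy, (3.3) is within $3\eta^2+o(1)$ of $\mathbf EG(s,\hat y)$.

*Step 2: the upper bound.* Let $e\in\mathcal N$. If $z_e\ge L'$, then $\langle e,\hat y\rangle\le z_e$. Otherwise let $\psi$ be the coordinate $e$ of $\Psi'$. By (3.1) and Lemma 4,
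$$\delta\langle e,\xi^i\rangle\le\delta r^i_e+2\alpha\delta\le\psi-P^i\psi+2\alpha\delta .$$
Summing along the play and using $\psi\ge0$, we get $\langle e,\hat y\rangle\le z_e+2\alpha+N$. Lemma 5, applied to the new index system, gives $\mathbf E|N|=o(1)$. Since $\mathcal N$ is a fixed finite set,
$$\mathbf E\,\Gamma(z,\hat y)\le2\alpha+o(1).$$
Deleting the last move changes $\hat y$ by at most $L'\delta$ and gives a point of $Q$. Hence $\mathbf EG(s,\hat y)$ exceeds (3.2) by at most $2\alpha\Lambda'+o(1)=\eta^2+o(1)$.

*Step 3: expected records.* Ignore for the moment the limit on tokens. Let $\mathcal Y$ be the set of expected records obtained by running each arm separately, with its own stopping time and its own choice of levels. By randomization $\mathcal Y$ is convex. Its support function is
$$H(e)=\delta\sum_iS\big[\max_j\langle e,\xi^i(\cdot,j)\rangle\big](x^i).$$

Fix $y\in Q$. If its distance $\ell$ from $\mathcal Y$ is positive, there is a unit vector $e^*$ with $\langle e^*,y\rangle\ge H(e^*)+\ell$. Choose $e\in\mathcal N$ with $|e-e^*|\le\alpha/L'$. Then $r^i_e\le\max_j\langle e^*,\xi^i(\cdot,j)\rangle$, so $z_e\le H(e^*)$. It follows that $\ell\le\Gamma(z,y)+\alpha$. In all cases there is $\bar y\in\mathcal Y$ with
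$$|\bar y-y|\le\Gamma(z,y)+2\alpha . \tag{3.4}$$
Let $\rho_i$ be the stopping times which produce $\bar y$. Then
$$\delta\sum_i\mathbf E\rho_i=\bar y_2\le2L'+1 . \tag{3.5}$$

*Step 4: a strategy whose record is close to $\bar y$.* Let $\pi^i(j\mid x)$ be the proportion of the expected moves of arm $i$ from the state $x$ which use level $j$. It is arbitrary if there are no such moves. Put $r^i(x)=\sum_j\pi^i(j\mid x)\xi^i(x,j)$. Then
$$\bar y=\delta\sum_i\mathbf E\sum_{t<\rho_i}r^i(X^i_t).$$
Put $\Delta=\lceil\sqrt{\tau/\delta}\,\rceil$, so that $\tau/\Delta=o(1)$ and $\delta\Delta=o(1)$. Let $V_i$ be an independent random rounding of $\mathbf E(\rho_i-\Delta)^+/\Delta$ to an adjacent integer, with the same mean. Thus
$$\operatorname{Var}V_i\le\mathbf EV_i,\qquad \delta\Delta\sum_i\mathbf EV_i\le\bar y_2 .$$

Play the arms one after another, drawing the levels from $\pi^i$. On arm $i$ play an initial segment of $\min\{\rho_i,\Delta\}$ moves, followed by $V_i$ runs of $\Delta$ moves. Let $\tilde y$ be the record. The difference $\tilde y-\bar y$ consists of five parts.

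- The initial segments are independent. Their deviations from their means have total second moment at most $L'^2\delta\Delta\,\bar y_2$.
- The deviations of the runs from their conditional means are orthogonal, and satisfy the same bound.
- By Lemma 4 (i), the conditional mean of a run on arm $i$ is within $4L'\tau\delta$ of $\delta\Delta\bar r^i$. These errors have expected total at most $4L'(\tau/\Delta)\bar y_2$.
- The sum $\sum_iV_i\,\delta\Delta\bar r^i$ has variance at most $L'^2\delta\Delta\,\bar y_2$.
- Its mean is $\delta\sum_i\mathbf E(\rho_i-\Delta)^+\bar r^i$. By Lemma 4 (i), this differs from the contribution of the times $t\ge\Delta$ to $\bar y$ by at most $4L'\tau\delta\sum_i\mathbf P(\rho_i>\Delta)\le4L'(\tau/\Delta)\bar y_2$.

By (3.5), $\mathbf E|\tilde y-\bar y|=o(1)$.

Now stop this strategy when its $m$ tokens are used up, and let $\hat y$ be the resulting record. Every omitted move costs at least one token, and $y_1\le\eta\le m\delta+\delta$. Therefore
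$$|\hat y-\tilde y|\le L'(\tilde y_1-m\delta)^+\le L'(|\tilde y-y|+\delta).$$
With (3.4), this gives $\mathbf E|\hat y-y|\le(1+L')(\Gamma(z,y)+2\alpha)+o(1)$. Hence
$$\mathbf EG(s,\hat y)\ge G(s,y)-\Lambda'\,\Gamma(z,y)-\eta^2-o(1).$$
Take $y$ to be a maximizer in (3.2). Together with Steps 1 and 2, this completes the proof. □

### 3.3. Decomposition of the optimal values

**THEOREM 2.** *For every $\varepsilon\in(0,1)$ and every $R$ there are $\kappa>0$, an integer $p$ and a continuous function $\Phi:[0,\infty]^p\to[-1,1]$, depending only on $\varepsilon$ and $R$, with the following property. In every game which satisfies* (A), (B) *and $\tau(1-\beta)\le\kappa$,*
$$\Big|\,u(x)-\Phi\Big(\sum_{i=1}^d\Psi^i(x^i)\Big)\Big|\le\varepsilon\qquad(x\in E,\quad u=u_F,\,u_S).$$
*The index $\Psi^i:E^i\to[0,\infty]^p$ depends only on $P^i,f^i,g^i,\beta,\varepsilon$ and $R$. Its coordinates are values of optimal stopping problems for arm $i$.*

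PROOF. Put
$$n=\lceil22/\varepsilon\rceil,\qquad J=(R+1)n,\qquad\eta=(2^Jn)^{-2},\qquad K=(2^Jn)^3 .$$
Then $\gamma$, $\eta$ and $K\eta^2$ are at most $1/n$, and $K\eta/2^J=n$. Let $m=\lfloor\eta/\delta\rfloor$. Since $\tau\ge1$, Theorem 1 applies when $\tau\delta$ is small, and gives
$$\|u-W\|\le11/n+2e^{-n}+o(1)\le13/n+o(1).$$
Apply Iteration 1 for $2K$ steps, alternately for B and for A. The block operators are nonexpansive, so Proposition 1 gives
$$\|W-\Phi\circ\Psi\|\le8K\eta^2+o(1)\le8/n+o(1).$$
Choose $\kappa$ so that the terms $o(1)$ total at most $1/n$. □

In the next corollary the input consists of the matrices $P^i$, the rewards, $\beta$ and the position, with rational numbers written in binary.

**COROLLARY 1.** *Consider games which satisfy* (A) *and* (B).

(i) *If $\tau(1-\beta)\le\kappa(\varepsilon,R)$, then $u_F(x)$ and $u_S(x)$ can be computed within $2\varepsilon$ in time $C(\varepsilon,R)$ times a polynomial in the input length. The degree of the polynomial is an absolute constant.*

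(ii) *For fixed $\varepsilon$, $R$ and $\tau$, they can be computed within $2\varepsilon$ in polynomial time for all $\beta\in(0,1)$ and all $d$.*

PROOF. (i) The tolls are computed by Lemma 1 (iii). By Lemma 4, each coordinate of $\Psi^i$ is found from the stationary law and one linear program on $E^i$. The functions (3.1) take values in a fixed finite set, so the lengths of the numbers do not compound from step to step.

The function $\Phi$ is given by finitely many nested maxima and minima, over explicit compact sets, of functions with known Lipschitz constants. After truncating and rounding its argument, we evaluate it within $\varepsilon$ on finite grids. This takes a time depending only on $\varepsilon$ and $R$.

(ii) If (i) does not apply, then $\delta>\kappa/\tau$. The payments after time $t_0=\lceil(\tau/\kappa)\log(1/\varepsilon)\rceil$ total at most $\varepsilon$ in absolute value. The game tree up to this fixed time has at most $(\sum_i|E^i|)^{t_0}$ leaves, and we solve it by backward induction. □

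**COROLLARY 2.** *Fix finitely many types of arms, with disjoint state spaces. Suppose that each type has a single recurrent class, and that the transition matrix of some type does not have the eigenvalue $-1$. Consider a sequence of games and positions in which every type is present and $\beta_N\to1$. Suppose that the number $d_N(x)$ of arms in each state $x$ satisfies*
$$(1-\beta_N)\,d_N(x)\to\mu(x)\in[0,\infty).$$
*Then $u_F$ and $u_S$ converge to a common limit $v(\mu)$. For the given types this limit depends only on $\mu$, and it is continuous in $\mu$.*

PROOF. Conditions (A) and (B) hold with $R$ and $\tau$ independent of $N$. Fix $\varepsilon$ and the parameters in the proof of Theorem 2. By Lemma 1 (iv), the finitely many tolls converge. Replacing them by their limits changes $W$ by at most $2K\eta$ times the largest change of a toll, which tends to zero.

Apply Iteration 1 with the limiting tolls. The functions $r_q$ and $S[r_q]$ then do not depend on $N$. If $S[r_q]$ is infinite on some type, the coordinate $q$ of $\Psi$ is infinite for every $N$, and we put $s_q(\mu)=\infty$. Otherwise this coordinate converges to
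$$s_q(\mu)=\sum_x\mu(x)S[r_q](x).$$
Thus all limit points of $u_F$ and $u_S$ lie within $\varepsilon$ of $\Phi(s(\mu))$. Since $\varepsilon$ is arbitrary, the common limit exists and is a uniform limit of continuous functions of $\mu$. □

**REMARK.** The assumption on the eigenvalue $-1$, which supplies (A), cannot be omitted. Take $d$ deterministic arms $0\to1\to2\to1\to\cdots$, with $f=g$ equal to $0,-1,1$ at the states $0,1,2$. Start them all at $0$, and let $\beta=1-1/d$.

Let A move an arm in state $2$ when there is one, and otherwise an arm in state $0$. If $d$ is odd this is always possible. Then at most $d$ payments are $0$ and all the others are $\delta$, so $u_F\ge\beta^d$. If $d$ is even, B can use the same rule, so $u_F\le-\beta^d$. Since $\beta^d\to e^{-1}$, the values do not converge.
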